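# On the Value of a Consistency Query

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A consistency oracle reports whether some concept in a class fits a given sample. Helmbold and Warmuth showed that one query to it gives an edge over random guessing. We ask whether their edge is the best possible and what each further query adds. For classes of VC dimension $d$, the best edge with one query is exactly $1/(2d+2)$, so their algorithm is asymptotically optimal. With $q$ queries, the least probability of a mistake is asymptotic to $\frac12\min_{g\ge1}(d/gq)^{1/g}$ as $d$ and $q$ grow at any relative rate. For $1\ll q\ll d$ the best edge is asymptotic to $q/(2ed)$. The edge grows only logarithmically in $q$ if the queries must be chosen in advance, and exponentially if the oracle can tolerate errors. We find the sharp constants in both cases.

## 1 Introduction

This paper determines how well one can predict with a limited number of calls to a consistency oracle. Linear threshold functions illustrate the setting. An algorithm receives random points labeled by a hidden threshold function and must guess the label of one more point. It may consult a solver which reports whether some threshold function fits a list of labeled points, without exhibiting one. Such a solver is a *consistency oracle*. We study algorithms that know nothing about the concept class beyond the oracle's answers and a bound $d$ on its VC dimension. The *edge* of an algorithm is its probability of being correct minus $\frac12$.

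Helmbold and Warmuth [HW92a] showed that a single query gives an edge of order $1/d$. Their earlier algorithm [HW92b] can obtain a larger edge, but its number of queries grows exponentially with the gain. Vadhan [Vad17] and Daskalakis and Golowich [DG24] give learning algorithms that use polynomially many queries. Attias, Hanneke and Ramaswami [AHR25, AHR26] study query counts in online learning. To our knowledge, it has not been asked whether the one-query algorithm is optimal, or what the best edge is with $q$ queries.

We show that the best edge with one query is exactly $1/(2d+2)$. Our main result concerns the function
$$\phi(\rho)=\min_{g=1,2,\ldots}(\rho/g)^{1/g}.$$
When $d$ and $q$ are both large, the least mistake probability is asymptotic to $\frac12\phi(d/q)$, and the best edge is asymptotic to $\frac12(1-\phi(d/q))$. This curve has infinitely many pieces, as Figure 1.1 indicates.

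| Number of queries | Least mistake probability |
|---|---|
| $q\ge 2d$ | $d/(2q)$ |
| $9d/8\le q\le 2d$ | $\frac12(d/2q)^{1/2}$ |
| $64d/81\le q\le 9d/8$ | $\frac12(d/3q)^{1/3}$ |
| $1\ll q\ll d$ | $\frac12-q/(2ed)$ |

Figure 1.1: The asymptotic tradeoff.

Our algorithm deliberately mislabels blocks of examples and keeps each block that the oracle accepts. A class of dimension $d$ can absorb only about $d$ wrong labels. As it runs out of room, the oracle starts to reject the wrong label of a new instance, which reveals the right one. If each instance can be mislabeled with probability $p$, a block of size $g$ gains $gp^g$ wrong labels on average. The value $\phi(d/q)$ is the $p$ at which $q$ blocks of the best size just gain $d$. We prove that no class is harder than this and that no algorithm does better.

Several ingredients have earlier sources. Our last query is a variant of the rule in [HW92a], whose analysis is a hybrid argument in the style of Yao [Yao82]. Growing a set with an independence oracle is standard [KUW88]. Pooled tests go back to Dorfman [Dor43]. Gollier and Gossner [GG20] choose the pool size to maximize $gp^g$, and Sharma and Murthy [SM13] study finding a prescribed number of good items. Predicting from the minimum number of errors under each label appears in [CS11, KL18].

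Sections 2 and 3 give our notation and model. Section 4 develops the tools for mislabeling examples, and Section 5 presents the algorithm. Section 6 proves the matching lower bounds and the main theorem. Section 7 shows that $O(d)$ examples suffice for an edge of order $q/d$. Section 8 treats two other kinds of queries. Queries chosen in advance give an edge asymptotic to $(\ln q)/(2d)$. Yes/no queries that tolerate a stated number of errors give exactly $(2^q-1)/(2d+2)$, until this reaches $\frac12$. Section 9 lists open problems.

## 2 Notation

We write $\lg$ and $\ln$ for logarithms to the bases 2 and $e$. The domain $X$ is the set of positive integers. This choice only avoids questions of measurability, as our algorithms use no structure on $X$. A *concept class* $\mathcal F$ is a set of functions from $X$ to $\{0,1\}$.

An *example* is a labeled instance and a *sample* is a finite sequence of examples. A sample is *consistent* if some concept in $\mathcal F$ agrees with all its examples. Bold letters denote sequences of instances, $\Lambda$ is the empty sequence, and angle brackets denote concatenation. Given a target $f$, the sample $\mathbf t^+$ labels each instance of $\mathbf t$ by $f$, and $\mathbf t^-$ labels each by $1-f$.

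We use three known facts.

**Fact 2.1** [Sau72, BEHW89]**:** *A class of VC dimension at most $d$ labels $N\ge d$ instances in at most $(eN/d)^d$ ways.*

**Fact 2.2** [BEHW89]**:** *Let the class have VC dimension at most $d$, and draw at least $\max\{\frac4\epsilon\lg\frac2\delta,\frac{8d}\epsilon\lg\frac{13}\epsilon\}$ independent examples of a target in it. With probability at least $1-\delta$, every concept agreeing with these examples has error at most $\epsilon$.*

**Fact 2.3** [Har60]**:** *Under a product distribution on $\{0,1\}^N$, conditioning on an increasing event does not raise the probability of a decreasing event.*

For $0<p<1$ let $\kappa(p)=\max_{g\ge1}gp^g$, where $g$ is an integer.

**Lemma 2.4:** *The function $\kappa$ is a continuous increasing bijection from $(0,1)$ to $(0,\infty)$ with inverse $\phi$. It satisfies $\kappa(cp)\le c\kappa(p)$ for $0<c\le1$, and $\kappa(e^{-h})\le1/(eh)$. Also $\phi(\rho)=\rho$ for $\rho\le\frac12$, and $1-\phi(\rho)\sim1/(e\rho)$ as $\rho\to\infty$.*

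**Proof:** The maximum is attained at $g$ when $\frac{g-1}g\le p\le\frac g{g+1}$. We have $\kappa(p)\le\rho$ exactly when $p\le(\rho/g)^{1/g}$ for all $g$. Over real $g$, the maximum of $ge^{-hg}$ is $1/(eh)$, and $g=\lceil1/h\rceil$ attains it asymptotically as $h\to0$. The claims follow from these observations and $c^g\le c$. □

## 3 Prediction with Few Queries

A *problem of dimension $d\ge1$* consists of a class $\mathcal F$ of VC dimension at most $d$, a target $f\in\mathcal F$, and a distribution $\mathcal D$ on $X$.

**Definition 3.1 ($q$-Query Prediction Algorithm):** *Such an algorithm receives a fixed finite number of examples, drawn independently from $\mathcal D$ and labeled by $f$, and an independent instance $x$ drawn from $\mathcal D$. It asks at most $q$ times whether a sample of its choice is consistent, and then predicts $f(x)$. It may be randomized and may depend on $d$ and $q$, but not otherwise on the problem.*

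All queries are counted, including those that do not involve $x$. Queries may contain instances that were never drawn.

Let $\epsilon(d,q)$ be the infimum, over these algorithms, of the worst mistake probability on problems of dimension $d$. Let $\gamma(d,q)=\frac12-\epsilon(d,q)$. The number of examples is unrestricted, so our lower bounds hold at every sample size.

## 4 Flippable Sequences

Except in Section 7, our algorithms set aside $M$ instances $\mathbf s$, called the *anchor*, and include $\mathbf s^+$ in every query. Instances of examples not yet used are called *fresh*.

A sequence $\mathbf t$ is *flippable* if $\langle\mathbf s^+,\mathbf t^-\rangle$ is consistent. The empty sequence is flippable, and so is every subsequence of a flippable sequence. For a fixed anchor, let
$$a_k(\mathbf t)=\Pr_{\mathbf u\sim\mathcal D^k}[\langle\mathbf t,\mathbf u\rangle\text{ is flippable}].$$
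Extending $\mathbf t$ never increases $a_k(\mathbf t)$.

**Lemma 4.1:** *Let $n\ge1$, $D\ge d$ and $0<\xi<1$. There is an $M$ such that the following hold for every problem of dimension $d$.*

1. *The probability that $n$ fresh instances have a flippable subsequence longer than $D$ is at most $\xi$.*
2. *Let $\mathbf t$ be any random sequence such that $x$ is independent of $(\mathbf s,\mathbf t)$. The probability that $\mathbf t$ is flippable but $\langle\mathbf s^+,\mathbf t^-,x^+\rangle$ is inconsistent is at most $\xi$.*

*If $D=(1+\eta)d$ for a constant $\eta>0$, then $M$ can be polynomial in $d$, $n$ and $1/\xi$.*

**Proof:** For part 1 we use the permutation argument of [VC71]. Let $N=M+n\ge d$ and $k=\lfloor D\rfloor+1$. Draw all $N$ instances first, and then choose at random which $n$ positions are fresh. Each labeling of the instances by a concept differs from $f$ on some set of positions. A flippable subsequence of length $k$ requires one of these sets to have at least $k$ positions, all of them fresh. By Fact 2.1 the probability of this is at most
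$$(eN/d)^d\,(n/N)^k.$$
This tends to zero as $N$ grows, because $k>d$. If $D=(1+\eta)d$, it is at most $(en^{1+\eta}/N^\eta)^d$, so a polynomial $N$ suffices.

For part 2, apply Fact 2.2 with $\epsilon=\delta=\xi/2$. When $\mathbf t$ is flippable, choose a witnessing concept without looking at $x$. It agrees with $\mathbf s^+$, so the probability that it exists and errs on $x$ is at most $\xi$. □

Unless we say otherwise, we take $D=d$ and let $\xi$ tend to zero.

**Definition 4.2 (Probe of Width $b$):**

**Input:** *A flippable sequence $\mathbf t$ and the instance $x$.*

**Computation:** *Choose $j$ uniformly from $\{0,\ldots,b-1\}$ and extend $\mathbf t$ by $j$ fresh instances to obtain $\mathbf t'$. Choose a fair bit $c$ and query $\langle\mathbf s^+,(\mathbf t')^-,(x,c)\rangle$.*

**Output:** *The prediction $c$ on "yes" and $1-c$ on "no".*

**Lemma 4.3:** *If $\mathbf t$ is chosen without looking at $x$, then the probe has edge at least*
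$$\frac{1-\mathbf E[a_b(\mathbf t)]}{2b}-\frac\xi2 .$$

**Proof:** Fix $j$. If $c\ne f(x)$, the answer is "yes" with probability $\mathbf E[a_{j+1}(\mathbf t)]$. If $c=f(x)$, it is "yes" with probability at least $\mathbf E[a_j(\mathbf t)]-\xi$, by part 2 of Lemma 4.1. So the edge is at least $\frac12(\mathbf E[a_j(\mathbf t)]-\mathbf E[a_{j+1}(\mathbf t)]-\xi)$. The average over $j$ telescopes, and $a_0(\mathbf t)=1$. □

## 5 The Pooling Algorithm

This section shows how to find a flippable sequence that is hard to extend. To *try a block of size $k$* is to take $k$ fresh instances $\mathbf u$, ask whether $\langle\mathbf t,\mathbf u\rangle$ is flippable, and replace $\mathbf t$ by $\langle\mathbf t,\mathbf u\rangle$ if it is.

**Definition 5.1 (Pooling Algorithm):** *The parameters are positive integers $b,L,q_1,q_2$ with $q_1+q_2+1=q$.*

**Input:** *The anchor, fresh examples, and the instance $x$.*

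**Computation:** *Start with $\mathbf t=\Lambda$. Try $q_1$ blocks of size $Lb$, and then $q_2$ blocks of size $b$.*

**Output:** *The prediction of the probe of width $b$ on $\mathbf t$.*

The first stage makes large blocks unlikely to be accepted. The second stage converts this into a bound for small blocks.

**Theorem 5.2:** *With the anchor of Lemma 4.1 for $n=Lbq_1$, the Pooling Algorithm has edge at least*
$$\frac1{2b}\left(1-\Big(\frac D{Lbq_1}+\xi\Big)^{1/L}-\frac{L-1}{q_2}\right)-\frac\xi2 .$$

**Proof:** Let $\mathbf t_1$ and $\mathbf t_2$ be the sequences at the ends of the two stages.

In the first stage, a block is accepted with conditional probability $a_{Lb}(\mathbf t)$, where $\mathbf t$ is the current sequence. This value is always at least $a_{Lb}(\mathbf t_1)$. By part 1 of Lemma 4.1, the expected number of accepted blocks is at most $D/(Lb)+q_1\xi$. Hence
$$\mathbf E[a_{Lb}(\mathbf t_1)]\le\frac D{Lbq_1}+\xi.\tag{5.1}$$

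Now fix $\mathbf s$ and $\mathbf t_1$, and imagine that the second stage continues forever. Let $r_i$ be the value of $a_b$ after its $i$th acceptance, with $r_0=a_b(\mathbf t_1)$. If some $r_i$ is zero, set the later ones to zero.

An accepted block is distributed as a random block conditioned on acceptance. The chain rule therefore gives
$$a_{Lb}(\mathbf t_1)=\mathbf E[r_0r_1\cdots r_{L-1}].$$
The $r_i$ are nonincreasing, so Jensen's inequality yields $\mathbf E[r_{L-1}]\le a_{Lb}(\mathbf t_1)^{1/L}$.

Let $G$ be the event that the actual second stage has fewer than $L-1$ acceptances. Outside $G$ we have $a_b(\mathbf t_2)\le r_{L-1}$. To handle $G$, sum the acceptance probabilities over those tries that are preceded by fewer than $L-1$ acceptances in this stage. The sum has expectation at most $L-1$, and on $G$ it is at least $q_2\,a_b(\mathbf t_2)$. Therefore
$$\mathbf E[a_b(\mathbf t_2)\mid\mathbf s,\mathbf t_1]\le a_{Lb}(\mathbf t_1)^{1/L}+\frac{L-1}{q_2}.$$
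Take expectations, and apply Jensen's inequality, Inequality (5.1) and Lemma 4.3. □

## 6 Lower Bounds and the Optimal Tradeoff

We now construct random problems on which the Pooling Algorithm is asymptotically optimal.

Let $\mathcal D$ be uniform on $\{1,\ldots,N\}$. Let $f$ be uniformly random on this set and zero elsewhere. Make the following further choices independently.

- Each of the $N$ points is *rigid* with probability $1-p$.
- Each set of $r$ points is *forbidden* with probability $1-e^{-w}$.
- A *cap* $J$ is drawn from some distribution on $\{0,\ldots,d\}$.

Let $\Gamma$ be the family of sets of at most $J$ points that contain no rigid point and no forbidden set. Let $\mathcal F$ consist of the functions obtained by complementing $f$ on a member of $\Gamma$. This class contains $f$ and has VC dimension at most $d$.

Consider an algorithm that uses $m$ examples. The instance $x$ occurs among them with probability at most $m/N$. Our estimates will not depend on $N$, so we let $N$ grow and disregard this event.

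Fix the algorithm's random bits, all the drawn instances, and the values of $f$ away from $x$. The algorithm becomes a fixed decision tree of depth at most $q$. Only $\Gamma$ and the independent fair bit $f(x)$ remain random. We remove nodes whose query gives an instance two labels, or gives the label 1 to an instance above $N$, since they are always answered "no".

The *flip set* $T$ of a node is the set of instances other than $x$ that its query mislabels. If the query mislabels $x$, the answer tells whether $T\cup\{x\}\in\Gamma$. Otherwise it tells whether $T\in\Gamma$.

The *reference run* is the path obtained by answering every node according to whether $T\in\Gamma$. Its *accepted sets* are the flip sets answered "yes". We say that $x$ is *exposed* if some accepted set $T$ has $T\cup\{x\}\notin\Gamma$.

**Lemma 6.1:** *The edge of the tree is at most $\frac12\Pr[x\text{ is exposed}]$.*

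**Proof:** Exposure depends only on $\Gamma$, which is closed under subsets. If $x$ is not exposed, the actual run follows the reference run for both values of $f(x)$. The prediction is then wrong for one of the two values. □

**Theorem 6.2:** *For every $d$, $\gamma(d,1)=1/(2d+2)$.*

**Proof:** Use the probe of width $d+1$ on $\Lambda$. Lemma 4.1 gives $\mathbf E[a_{d+1}(\Lambda)]\le\xi$, so Lemma 4.3 shows that $\gamma(d,1)\ge1/(2d+2)$.

For the converse, take $p=1$, $w=0$, and $J$ uniform on $\{0,\ldots,d\}$. Then $x$ is exposed only if $J$ is the size of the single flip set. This has probability at most $1/(d+1)$. □

By Theorem 6.5 and Corollary 5.4 of [HW92a], their one-query algorithm on $m$ instances has edge at least $\frac1m\big(1-2^{-m}\sum_{i\le d}\binom mi\big)$. For $m=2d+\lceil d^{2/3}\rceil$ this is $(1-o(1))/(2d)$. So no one-query algorithm improves on it by a constant factor, however many examples it uses.

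For more queries we bound how quickly accepted sets can grow.

**Lemma 6.3:** *Let $\theta>0$ and $pe^\theta<1$. The probability that some accepted set has at least $k$ points is at most $\exp(-\theta(k-q\,\kappa(pe^\theta)))$.*

**Proof:** Condition on the cap and the forbidden sets. Call a point *cleared* once it has appeared in an accepted set. Let $Y_i$ be the number of points newly cleared at step $i$ of the reference run.

The answers before step $i$ say that the cleared points are not rigid and that certain sets each contain a rigid point. On the uncleared points, this event is increasing in the set of rigid points. Suppose that the next flip set has $g$ uncleared points. By Fact 2.3 it is accepted with conditional probability at most $p^g$. Hence
$$\mathbf E[e^{\theta Y_i}\mid\text{earlier answers}]\le1+p^g(e^{\theta g}-1)\le1+\theta g(pe^\theta)^g\le\exp(\theta\kappa(pe^\theta)).$$
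An accepted set of at least $k$ points forces $\sum_iY_i\ge k$. Multiply the bounds and apply Markov's inequality. □

We can now prove the main result.

**Theorem 6.4:** *As $\min\{d,q\}\to\infty$,*
$$\epsilon(d,q)\sim\frac{\phi(d/q)}2\qquad\text{and}\qquad\gamma(d,q)\sim\frac{1-\phi(d/q)}2 .$$

**Proof:** By passing to subsequences, we may assume that $\rho=d/q$ tends to a limit $\rho_0\in[0,\infty]$.

*The algorithm.* Apply Theorem 5.2 with $q_2=\lceil\sqrt q\,\rceil$, so that $q_1\sim q$.

- If $\rho_0=0$, take $b=L=1$. The mistake probability is at most $(1+o(1))\rho/2$.
- If $0<\rho_0<\infty$, take $b=1$ and let $L$ attain the minimum defining $\phi(\rho_0)$. The mistake probability is at most $\phi(\rho_0)/2+o(1)$.
- If $\rho_0=\infty$, fix $L$ and take $b=\lceil e\rho/L\rceil$. The edge is at least $(1-o(1))\,L(1-e^{-1/L})/(2e\rho)$. Then let $L$ grow.

By Lemma 2.4 these are the required bounds.

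*The lower bound when $\rho_0<\infty$.* Fix $0<\eta<1$ and take $p=(1-\eta)^2\phi(\rho)$, $w=0$ and $J=d$. With $e^{-\theta}=1-\eta$, Lemma 2.4 gives $q\kappa(pe^\theta)\le(1-\eta)d$. By Lemma 6.3, an accepted set reaches size $d$ with probability at most $e^{-\eta^2d}$.

If this does not happen and $x$ is not rigid, then $x$ is not exposed. The rigidity of $x$ is independent of the reference run. Lemma 6.1 therefore gives
$$\epsilon(d,q)\ge\tfrac12(1-\eta)^2\phi(\rho)\,(1-e^{-\eta^2d}).$$
Since $\eta$ is arbitrary, this proves the claim for $\epsilon$. The claim for $\gamma$ follows because $\phi(\rho)$ stays away from 1.

*The lower bound when $\rho_0=\infty$.* Fix $0<\eta\le\frac14$ and put
$$h=\frac1{(1-3\eta)e\rho},\qquad p=e^{-(1+\eta)h},\qquad\theta=\eta h .$$
By Lemmas 2.4 and 6.1, it suffices to make the probability of exposure at most $(1+\eta)h+o(q/d)$. The point $x$ is rigid with probability at most $(1+\eta)h$, so we must bound the other causes of exposure by $o(q/d)$.

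Call the reference run *long* if some accepted set has at least $(1-2\eta)d$ points. Since $q\kappa(e^{-h})\le(1-3\eta)d$, Lemma 6.3 gives
$$\Pr[\text{long}]\le e^{-\eta^2q/e}.\tag{6.1}$$
If $q\ge\sqrt d$, this is $o(q/d)$, and the choice $w=0$, $J=d$ completes the argument.

Suppose that $q<\sqrt d$. An algorithm could now profit by gambling on one huge block and then locating the cap by binary search. The forbidden sets prevent this. Let $n=\lceil(1-\eta)d\rceil$, let $J$ be uniform on $\{n,\ldots,d\}$, and put
$$r=1+\Big\lceil\frac{2\ln q}\eta\Big\rceil,\qquad w=q\Big/\binom nr .$$
Note that $r=O(\log d)$. A point $x$ that is not rigid can be exposed in two ways.

The first is that an accepted set has size exactly $J$. A fixed set has size $J$ and contains no forbidden set with probability at most $e^{-q}/(\eta d)$. The tree has fewer than $2^q$ query nodes, so this case has probability at most $(2/e)^q/(\eta d)=o(q/d)$.

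The second is that $x$ forms a forbidden set with $r-1$ points of an accepted set $T$. The sets containing $x$ are forbidden independently of the reference run. Given the run, the probability for one such $T$ is at most
$$w\binom{|T|}{r-1}=\frac{qr}{n-r+1}\cdot\frac{\binom{|T|}{r-1}}{\binom n{r-1}} .$$
For large $d$ the first factor is at most $2qr/d$. If the run is not long, then $|T|\le(1-\eta)n$, and the second factor is at most $(1-\eta)^{r-1}\le q^{-2}$. In any case $|T|\le d$, so for large $d$ the second factor is at most
$$\Big(\frac d{n-r}\Big)^{r-1}\le(1+2\eta)^{r-1}\le2q^4.$$
There are at most $q$ accepted sets. By (6.1), the second case has probability at most
$$\frac{2q^2r}d\Big(q^{-2}+2q^4e^{-\eta^2q/e}\Big)=O\Big(\frac{\log q}d\Big)=o(q/d).\qquad\square$$

**Corollary 6.5:** *For each constant $\eta>0$, an algorithm whose sample size and running time are polynomial in $d$ and $q$ attains the values in Theorem 6.4 with $d$ replaced by $(1+\eta)d$.*

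**Proof:** Use $D=(1+\eta)d$ and $\xi=(dq)^{-2}$ in the first part of the proof. When $\rho_0=\infty$, let $L$ grow sufficiently slowly. □

## 7 A Linear Number of Examples

The anchor can be much larger than the roughly $2d$ examples used in [HW92a]. In this section we obtain the optimal order of the edge from $O(d)$ examples.

With so few examples, Fact 2.2 no longer ensures that true labels are accepted often enough. We instead withdraw one correctly labeled block at each step. The withdrawn block is known to fit everything accepted so far. Since a run reveals only $q$ bits, a fresh block is likely to fit as well.

**Definition 7.1 (Withdrawing Algorithm):**

**Input:** *Blocks $\mathbf u_1^+,\ldots,\mathbf u_q^+$ of $g$ examples each; further blocks $C_1,\ldots,C_q$ of $g$ examples whose labels have been replaced by fair bits; $g-1$ spare examples; and the instance $x$.*

**Computation:** *Let $R_0$ be empty, and write $\sigma_i=\langle R_{i-1},\mathbf u_{i+1}^+,\ldots,\mathbf u_q^+\rangle$. Choose $t$ uniformly from $\{1,\ldots,q\}$. For $i=1,\ldots,t-1$, query $\langle\sigma_i,C_i\rangle$. Set $R_i=\langle R_{i-1},C_i\rangle$ on "yes" and $R_i=R_{i-1}$ on "no".*

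*Then choose $j$ uniformly from $\{1,\ldots,g\}$ and a fair bit $c$. Query $\sigma_t$ followed by $j-1$ spare examples, by $(x,c)$, and by the other $g-j$ spare instances with fair random labels.*

**Output:** *The prediction $c$ on "yes" and $1-c$ on "no".*

**Theorem 7.2:** *For $1\le q\le d$ and $g=\lceil32d/q\rceil$, the Withdrawing Algorithm uses at most $q$ queries and $99d$ examples, and has edge at least $q/(132d)$.*

**Proof:** We have $32\le g\le33d/q$, which gives the bound on the sample size.

For the analysis, run the loop through $i=q$, and let $A$ be the set of indices answered "yes". Let $\alpha_i$ be the probability that $\sigma_i$ remains consistent when $g$ new correctly labeled examples are added. Let $\beta_i$ be the same probability with fair random labels.

The last query is the rule of [HW92a] with $\sigma_t$ prepended. Let $h_j$ be the acceptance probability for a new block whose first $j$ labels are correct and whose other labels are random. Given $\sigma_t$ and $j$, the prediction is correct with probability $\frac12+h_j-h_{j-1}$. The edge is therefore
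$$\frac1{gq}\sum_{i=1}^q\mathbf E[\alpha_i-\beta_i].\tag{7.1}$$

The block $C_i$ is independent of $\sigma_i$, so $\sum_i\mathbf E[\beta_i]=\mathbf E|A|$. Let $\Pi=(eqg/d)^d$. For a fixed set $B$ of indices, the blocks $C_i$ with $i\in B$ are jointly consistent with probability at most $\Pi\,2^{-g|B|}$, by Fact 2.1. Summing over $B$ gives $\mathbf E[2^{g|A|}]\le2^q\Pi$. By Jensen's inequality,
$$\frac1q\sum_i\mathbf E[\beta_i]\le\frac1g+\frac{\lg\Pi}{qg}\le\frac{1+\lg(32e)}{32}<\frac14 .$$

Next fix the blocks $C_i$ and a set $B$. Define $\sigma_i^B$ and $\alpha_i^B$ as if $B$ were the set of accepted indices. These depend only on $\mathbf u_{i+1},\ldots,\mathbf u_q$. Let $I_i^B$ indicate that $\langle\sigma_i^B,\mathbf u_i^+\rangle$ is consistent. Its average over $\mathbf u_i$ is $\alpha_i^B$. Averaging over $\mathbf u_1$, then $\mathbf u_2$, and so on, with $0/0$ read as $0$, gives
$$\mathbf E\Big[\prod_iI_i^B/\alpha_i^B\Big]\le1.$$

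By induction on $i$, the sample $\langle R_{i-1},\mathbf u_i^+,\ldots,\mathbf u_q^+\rangle$ is always consistent. Thus $I_i^A=1$ for every $i$, and summing over $B$ gives $\mathbf E[\prod_i1/\alpha_i]\le2^q$. Jensen's inequality yields $\frac1q\sum_i\mathbf E[\lg\alpha_i]\ge-1$, and then $\frac1q\sum_i\mathbf E[\alpha_i]\ge\frac12$.

So (7.1) is at least $1/(4g)\ge q/(132d)$. □

## 8 Nonadaptive and Tolerant Queries

The linear growth of the edge depends on the kind of query allowed. We first consider *nonadaptive* algorithms, which choose all their queries before seeing any answer. Let $\gamma_{\rm non}(d,q)$ be their best edge.

**Theorem 8.1:** *If $q\to\infty$ and $\ln q=o(d)$, then $\gamma_{\rm non}(d,q)\sim(\ln q)/(2d)$.*

**Proof:** To bound the edge from above, fix $0<\eta<1$ and let $n=\lceil(1-\eta)d\rceil$. In Section 6 take $p=q^{-1/n}$, $w=0$, and $J$ uniform on $\{n,\ldots,d\}$. The $q$ flip sets are now fixed. Each is accepted and has size $J$ with probability at most $p^n/(\eta d)$. So $x$ is exposed with probability at most $(\ln q)/n+1/(\eta d)$. Apply Lemma 6.1 and let $\eta$ tend to zero.

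For the algorithm, put
$$L=\big\lceil\min\{\ln^2q,\sqrt{d\ln q}\}\big\rceil,\qquad b=\Big\lceil\frac{d+1}L\Big\rceil,\qquad K=\Big\lfloor\frac q{2L}\Big\rfloor,\qquad\tau=\frac{\ln q}K.$$
Make $K$ trials at each level $i=0,\ldots,L-1$. A trial takes a sequence $\mathbf t$ of $ib+j$ fresh instances, with $j$ uniform on $\{0,\ldots,b-1\}$. It queries $\langle\mathbf s^+,\mathbf t^-,(x,c)\rangle$ for both values of $c$. If some trial accepts exactly one label, predict the label accepted by the first such trial. Otherwise guess at random.

Let $G$ be the event that in some trial $\mathbf t$ is flippable and $\langle\mathbf t,x\rangle$ is not. By part 2 of Lemma 4.1, the edge is at least $\frac12\Pr[G]-q\xi$.

Fix the anchor and let $A_i=a_{ib}(\Lambda)$. Since $Lb>d$, we have $A_L<\tau$ except with probability $\xi/\tau$. Multiplying the ratios $A_{i+1}/A_i$ up to the first value below $\tau$ shows that some level has
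$$A_i\ge\tau\qquad\text{and}\qquad A_{i+1}/A_i\le\tau^{1/L}.$$
With probability at least $1-1/q$, some trial at this level begins with a flippable sequence of $ib$ instances. By telescoping as in Lemma 4.3, the first such trial causes $G$ with probability $(1-A_{i+1}/A_i)/b$. Letting $\xi$ tend to zero gives
$$\gamma_{\rm non}(d,q)\ge\frac{(1-1/q)(1-\tau^{1/L})}{2b}.$$
Our choices ensure that $\ln(1/\tau)\sim\ln q=o(L)$ and $Lb\sim d$. The right side is therefore asymptotic to $(\ln q)/(2d)$. □

A *tolerant* query consists of a sample and an integer $k$. It asks whether some concept errs on at most $k$ of the examples, counted with repetition. The answer is still a single bit. Let $\gamma_{\rm tol}(d,q)$ be the best edge with $q$ adaptive tolerant queries.

**Theorem 8.2:** *For all $d$ and $q$,*
$$\gamma_{\rm tol}(d,q)=\frac12\min\Big\{1,\frac{2^q-1}{d+1}\Big\}.$$

**Proof:** To bound the edge from above, take the problem of Section 6 with $p=1$, $w=0$, and $J$ uniform on $\{0,\ldots,d\}$. The class is the Hamming ball of radius $J$ about $f$. It lies inside the ball of radius $J+1$ about the target with $f(x)$ complemented.

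Thus the least radius at which a given query is answered "yes" changes by at most one when $f(x)$ changes. At each node, the answer depends on $f(x)$ for at most one value of $J$. There are at most $2^q-1$ nodes, and for every other value of $J$ the prediction is independent of $f(x)$.

For the algorithm, let $\mathrm{rk}(\mathbf u)$ be the greatest length of a flippable subsequence of $\mathbf u$. Take $\ell$ fresh instances $\mathbf u$, with $\ell$ uniform on $\{0,\ldots,n-1\}$, and write $J=\mathrm{rk}(\mathbf u)$. We claim that, except with probability $d/n+3\xi$:

- $J\le d$;
- some concept agreeing with $\mathbf s^+$ flips $J$ instances of $\mathbf u$ and is correct on $x$;
- $\mathrm{rk}(\langle\mathbf u,x\rangle)=J$.

The first two statements follow from Lemma 4.1. By telescoping over $\ell$, the third fails with probability $1/n$ times the expected value of $\mathrm{rk}$ on $n$ fresh instances. This is at most $d/n+\xi$, proving the claim. We let $n$ grow and $\xi$ shrink, and assume all three statements.

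For $j\ge0$ and a bit $c$, query $\ell+1$ copies of $\mathbf s^+$ together with $\mathbf u^-$ and $(x,c)$, with tolerance $\ell-j$. No concept that errs on the anchor meets this tolerance. If $c=f(x)$, the answer is "yes" exactly when $J\ge j$. Otherwise it is "yes" exactly when $J\ge j+1$.

Let $K=\min\{2^q-1,d+1\}$. Choose a uniformly random $K$-element subset $j_1<\cdots<j_K$ of $\{0,\ldots,d\}$. Choose a fair bit $c_0$ and let $c_i=(c_0+i)\bmod2$. Test $i$ is the above query for $(j_i,c_i)$.

A "yes" to test $i+1$ implies a "yes" to test $i$. So binary search finds the number $I$ of successful tests with at most $q$ queries. Predict $c_I$.

Suppose that $J=j_i$. If $c_i=f(x)$ then $I=i$, and otherwise $I=i-1$. In both cases the prediction is correct. If $J$ is not among the $j_i$, then $I$ does not depend on $c_0$ and the prediction is a fair bit. The edge therefore tends to $K/(2d+2)$. □

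In particular, $\lceil\lg(d+2)\rceil$ tolerant queries are necessary and sufficient for an arbitrarily small mistake probability.

## 9 Conclusions and Directions for Further Research

Measured in units of $1/(2d)$, one consistency query gives an edge of about 1. While the edge remains small, $q$ nonadaptive queries give about $\ln q$, adaptive queries give about $q/e$, and tolerant queries give about $2^q-1$.

We have not determined the constant for a fixed $q\ge2$. Theorems 6.2 and 8.2 place $(2d+2)\,\gamma(d,2)$ between 1 and 3.

Our sharp constants use more examples than Theorem 7.2 does. Can the edge $q/(2ed)$ be reached with $O(d)$ examples, or with $(2+o(1))d$ examples as in the one-query case?

Finally, the algorithm of [HW92a] also works with a one-sided oracle, which may accept inconsistent samples. Our analysis uses the fact that every part of an accepted sample is also accepted, and this can fail for such oracles. We do not know the optimal tradeoff for them.
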